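# Extrapolation to the 0-Nearest Neighbour Fails at Corners: A Logarithmic Limit on the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale $k$-NN (MS-$k$-NN) removes the bias of $k$-NN by extrapolating in the radius. It is a *radial* classifier, since it sees a training point only through its label and its distance to the query. Such classifiers have been expected to turn smoothness $\beta$ in dimension $d$ into the optimal excess risk $n^{-2\beta/(2\beta+d)}$. We show that this is impossible for the uniform distribution on the unit cube whenever $\beta\ge6$ and $d\ge8$. More generally, the best exponent of a radial classifier on the cube is of exact order $\log(\min\{\beta,d\})/d$, whereas the unrestricted exponent is of order $\min\{\beta,d\}/d$. The obstruction is a family of polynomials that are almost invisible to a query near a corner. A corner-corrected multiscale classifier attains the logarithmic order.

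## 1 Introduction

Averaging the labels of nearby points gives a biased estimate of the label probability. The local polynomial (LP) classifier corrects this bias using the coordinates of the neighbours (Audibert and Tsybakov, 2007). Samworth (2012) corrected it with negative weights. Okuno and Shimodaira (2020) obtained such weights by regressing several $k$-NN estimators on the squared radius and reading off the intercept, an imaginary $0$-NN. Their MS-$k$-NN needs only a regression in one variable, and their Theorem 2 states that it attains the LP rate on compact feature spaces.

**Current issue:** The bias expansion behind this theorem uses balls that lie inside the support. On the cube, balls near the boundary are truncated. One might expect a better regression function to repair this, especially if the support and the density are known. It is therefore natural to ask how fast *any* rule based on distances and labels can converge.

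**Contribution of this paper:** We determine the exponent of that rate up to an absolute constant factor (Table 1).

- Theorem 1 is a lower bound for all radial classifiers. It holds with a known uniform density and a regression function whose gradient never vanishes. It also holds for a single distribution that does not change with $n$. Hence Theorem 2 of Okuno and Shimodaira (2020) is false as stated, and no radial modification restores it.
- Theorem 2 gives a radial classifier whose exponent grows logarithmically with the smoothness, which matches the lower bound in order.

**Table 1.** Exponents $\rho$ of the rate $n^{-\rho}$ on $[0,1]^d$, for margin exponent $1$ and $m=\min\{\beta,d\}$.

| Classifier | Exponent | $d=100,\ \beta=50$ |
|---|---|---|
| Local polynomial | $2\beta/(2\beta+d)\asymp m/d$ | $1/2$ |
| **Best radial classifier** | $\asymp(\log m)/d$ | at most $5/36$ |

Further related works are discussed in Supplement A.

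## 2 Preliminaries

### 2.1 Problem setting

Let $\mathcal X=[0,1]^d$ with $d\ge2$. We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, $i\in[n]$, from a distribution $\mathbb Q$ with feature density $\mu$ and $\eta(x)=\mathbb E(Y\mid X=x)$. With $g_*=\mathbb 1(\eta\ge1/2)$, the excess risk of a classifier is
$$
\mathcal E(\hat g_n)=\mathbb E\int_{\mathcal X}|2\eta(x)-1|\,\mathbb 1(\hat g_n(x)\ne g_*(x))\,\mu(x)\,dx .
$$

### 2.2 Notation

Distances are Euclidean, $[n]=\{1,\dots,n\}$, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the sum of the suprema on $\mathcal X$ of the derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder seminorms of those of order $\lfloor\beta\rfloor$. For a polynomial $p$, $|p|$ is the Euclidean norm of its coefficients. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the query.

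### 2.3 Conditions

Fix $\alpha\in[0,1]$, $\beta\ge2$ and $L\ge100$, and put $m=\min\{\beta,d\}$.

**Definition 1 (Distributions).** The class $\mathcal P$ consists of the distributions with $\|\mu\|_\beta\le L$, $\|\eta\mu\|_\beta\le L$, $\mu\ge1/L$, and $\mathbb P(|\eta(X)-1/2|\le t)\le Lt^\alpha$ for all $t>0$. The subclass $\mathcal P_0$ consists of those with
$$
\mu\equiv1,\qquad \|\eta\|_\beta\le1,\qquad 1/4\le\eta\le3/4,\qquad \partial\eta/\partial x_d\ge1/20 .
$$

The last inequality gives the margin condition for every $\alpha\le1$, so $\mathcal P_0\subset\mathcal P$.

## 3 Radial classifiers and convergence rates

**Definition 2 (Radial classifier).** A sequence of classifiers is *radial* if
$$
\hat g_n(x)=\psi_n\big(x,(\|X_i-x\|,Y_i)_{i\in[n]}\big)
$$
for measurable, possibly randomised, maps $\psi_n$. The *radial exponent* $\rho_{\rm rad}$ is the supremum of the $\rho$ for which some radial classifier has $\sup_{\mathcal P}\mathcal E(\hat g_n)=O(n^{-\rho})$.

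The rule may be nonlinear and may use the position of the query. The definition covers weighted $k$-NN with real weights, both the radius and $\log k$ versions of MS-$k$-NN, radial kernels of any order, and local radial regression (Cao et al., 2021). It also covers any tuning of these that uses the distances and labels seen from the query.

The LP classifier is not radial. It attains $O(n^{-(1+\alpha)\beta/(2\beta+d)})$ on $\mathcal P$ (Audibert and Tsybakov, 2007, Theorem 3.3), and this exponent is at least $m/(3d)$.

Okuno and Shimodaira (2020, Theorem 2) state the same rate for MS-$k$-NN, for each fixed distribution. Their assumptions hold throughout $\mathcal P_0$. Their proof integrates Taylor polynomials over full Euclidean balls, which is valid for queries far enough inside $\mathcal X$. Samworth (2012) assumes smooth densities on an open set around the decision boundary, so his result is not affected by what follows.

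## 4 A logarithmic limit for radial classifiers

### 4.1 Lower bound

**Underlying idea:** Suppose the query is at distance about $t$ from each of $q$ faces. The spheres around it are truncated, so monomials in these $q$ coordinates no longer average to zero. There are exponentially many multilinear monomials. We combine them to imitate a constant so well that the spherical averages agree to exponentially high order in $t/r$, where $r$ is the radius. The probability of such a query and the size of the hidden constant are both $t^{O(q)}$. A loss of order $q$ in the exponent thus neutralises exponentially many derivatives.

**Theorem 1 (Lower bound).** Let $s$ be an integer with $2\le s\le\min\{\beta,d/2\}$, and put
$$
N_s=\binom{2s}{s}-s,\qquad \nu=\min\{N_s,d/2\},\qquad
\kappa_s=\frac{(4s-1)(\beta+\nu)}{(s+\nu)(2\beta+d)} .
$$
For every $\kappa>\kappa_s$ and every radial classifier,

1. $n^{\kappa}\sup_{\mathcal P_0}\mathcal E(\hat g_n)\to\infty$;
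2. some $\mathbb Q\in\mathcal P_0$, not depending on $n$, satisfies $\limsup_n n^\kappa\mathcal E(\hat g_n)=\infty$.

Both conclusions also hold for every $\kappa>2\beta/(2\beta+d)$, for all $\beta,d\ge2$.

*Sketch of proof.* The invisible polynomials solve a linear system whose determinant is a polynomial in $2/\sqrt\pi$. Its constant term is a product of Vandermonde determinants, so the transcendence of $\pi$ makes the system solvable. A Gaussian prior then lets each query have its own two-point test. The full proof is in Supplement B. ∎

Two cases are worth stating.

- For $d\ge8$, the choice $s=2$ gives $\kappa_2=7(\beta+4)/(6(2\beta+d))$. This is below $2\beta/(2\beta+d)$ as soon as $\beta>28/5$. So **no radial classifier attains the rate stated for MS-$k$-NN when $\alpha=1$, $\beta\ge6$ and $d\ge8$.**
- If $N_s\ge d/2$, then $\kappa_s=(4s-1)/(2s+d)$ does not depend on $\beta$. For $d=100$, the choice $s=4$ caps the exponent at $5/36$, however smooth $\eta$ is.

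### 4.2 Corner-corrected multiscale classifier

We keep the idea of extrapolating across scales, but fit the profiles that polynomials actually produce on the cube. Let $\tau=n^{-1/(4d)}$. For a query $x$, a polynomial $p$ and an inverse radius $u$, define
$$
\hat G_x(u)=\frac{u^d}{n}\sum_{i=1}^n(2Y_i-1)e^{-u^2\|X_i-x\|^2},\qquad
G_xp(u)=u^d\int_{\mathcal X}p(y-x)\,e^{-u^2\|y-x\|^2}dy .
$$
Write $\|G\|_\tau^2=\int_{\tau^{-1}}^{\tau^{-2}}G(u)^2\,du/u$. The classifier is given by a ridge regression:
$$
\hat p_x=\mathop{\arg\min}_{\deg p\le\lfloor\beta\rfloor}\Big\{\|\hat G_x-G_xp\|_\tau^2+\tau^m|p|^2\Big\},\qquad
\hat g_n(x)=\mathbb 1(\hat p_x(0)\ge0). \tag{1}
$$
It is radial, and $\hat p_x(0)$ is a weighted sum of the signed labels.

**Theorem 2 (Upper bound).** If $q\ge1$ is an integer and $m\ge800^q$, then (1) satisfies
$$
\sup_{\mathcal P}\mathcal E(\hat g_n)=O(n^{-q/(4d)}).
$$
For every $m\ge2$, the radial classifier $\mathbb 1(\hat G_x(1/\tau)\ge0)$ attains $O(n^{-1/(4d)})$.

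*Sketch of proof.* Apart from a set of volume $O(\tau^q)$, a query is close to at most $q$ faces. We remove these faces from the profile in order of decreasing distance. A zero estimate shows that all removals together divide the exponent of the accuracy by at most $378^q$. The full proof is in Supplement C. ∎

### 4.3 The radial exponent

**Corollary 1.** For all $\alpha\in[0,1]$ and $\beta,d\ge2$,
$$
\frac{1}{80}\cdot\frac{\log_2\min\{\beta,d\}}{d}\ \le\ \rho_{\rm rad}\ \le\ 11\cdot\frac{\log_2\min\{\beta,d\}}{d}.
$$

*Proof.* Apply Theorem 2 with the largest admissible $q$, or its last sentence if $m<800$. This gives $\rho_{\rm rad}\ge(\log_{800}m)/(8d)$, and the left inequality follows.

For $m<8$, the last sentence of Theorem 1 gives $\rho_{\rm rad}\le2m/d\le11(\log_2m)/d$.

For $m\ge8$, take $s=\lceil\log_2m\rceil$. Then $s\le m/2$ and $N_s\ge2^s\ge m$. If $N_s\ge d/2$, then $\kappa_s\le4s/d$. Otherwise $m=\beta\le\nu$, and $\kappa_s\le8s/d$. Finally, $s\le\frac43\log_2m$. ∎

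## 5 Conclusion and future works

On the cube, extrapolation in the radius can exploit only logarithmically many of the available derivatives. This is a limit on the information carried by the distances, and it persists when the density and the support are known.

We have determined the exponent only up to an absolute constant factor, and have not optimised the constants in Corollary 1. The exact exponent, the smallest $\beta$ at which corners cause a loss, and the case of other norms remain open.

---

# Supplementary Material

## A Related works

Boundary bias of local averages is classical, as is its correction in one dimension by combining kernels or bandwidths (Rice, 1984; Jones, 1993). Viel et al. (2025) study how the geometry of the support affects nearest neighbour matching. Cao et al. (2021) prove the optimal pointwise rate for radial regression at an interior query. These works analyse particular estimators. To our knowledge, the only earlier lower bounds that cover all radial classifiers on smooth classes are the unrestricted minimax bounds.

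Several of our tools are borrowed.

- Lemma 1 combines Le Cam's two-point method with the Fatou argument used for individual lower rates (Antos et al., 2000).
- Lemma 2 is a Hermite–Padé type construction.
- Lemma 4 follows the Wronskian zero estimates of transcendence theory (Shidlovskii, 1989). It obtains uniformity in the parameters from Noetherianity, as in the theory of Bautin ideals (Françoise and Yomdin, 1997).

## B Proof of Theorem 1

### B.1 Preliminaries

Fix $\beta'>\beta$, and let $H^\sigma$ be the $L^2$ Sobolev space of order $\sigma=\beta'+d/2$. Suppose that $g$ is supported in a ball of radius $\ell\le1$ and that $|D^jg|\lesssim A\ell^{-j}$ for $j\le\lceil\sigma\rceil$. Interpolation between integer orders gives
$$
\|g\|_{H^\sigma}\lesssim A\ell^{-\beta'}. \tag{2}
$$
Let $\mathcal M_xg(y)$ be the average of $g$ over the part inside $\mathcal X$ of the sphere with centre $x$ through $y$.

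**Lemma 1.** Let $\varepsilon_n\to0$ be positive, and let $S_n=S_n'\times[1/3,2/3]\subset\mathcal X$ have positive volume $|S_n|$. Suppose that for each $x\in S_n$ there is a smooth $g$, supported within distance $1/4$ of $x$, with
$$
g(x)=\varepsilon_n,\qquad \|g\|_{H^\sigma}\lesssim1,\qquad n\int_{\mathcal X}(\mathcal M_xg)^2\lesssim1 .
$$
Then every radial classifier has $\sup_{\mathcal P_0}\mathcal E(\hat g_n)\gtrsim\varepsilon_n^2|S_n|$ for large $n$. Moreover, some fixed $\mathbb Q\in\mathcal P_0$ has $\limsup_n\mathcal E(\hat g_n)/(\varepsilon_n^2|S_n|)>0$.

*Proof.* On the torus $\mathbb R^d/(4\mathbb Z)^d$, let $W$ be the Gaussian Fourier series with Cameron–Martin space $H^\sigma$, and let $\Pi$ be its law. Its paths are Hölder of every order below $\beta'$. We use two standard facts (Bogachev, 1998):

- $\pi_0:=\Pi(\|W\|_\beta\le1/200)>0$;
- a shift by $g$ changes $\Pi$ by at most $\|g\|_{H^\sigma}/2$ in total variation.

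Let $\theta$ be uniform on $[-1/10,1/10]$ and independent of $W$. Put $\mu\equiv1$ and $\eta=1/2+f$, where
$$
f(y)=(y_d-1/2)/10+\theta+W(y).
$$
On the event $B=\{\|W\|_\beta\le1/100\}$, this distribution is in $\mathcal P_0$.

Fix $x\in S_n$. The distances to $x$ have the same law for every $f$. Given these distances, the labels are independent with means $1/2+\mathcal M_xf$. If $f$ and $f+g$ both give members of $\mathcal P_0$, the Kullback–Leibler divergence between their radial data is therefore at most $\frac{16}3n\int(\mathcal M_xg)^2$.

Multiply $g$ and $\varepsilon=\varepsilon_n$ by a small constant, independent of $n$ and $x$. By Sobolev embedding and Pinsker's inequality, we may then assume that:

- $\|g\|_\beta\le1/200$;
- the shift by $g$ changes $\Pi$ by at most $\pi_0/2$ in total variation;
- the two laws of the radial data are within $1/2$ in total variation.

Let $\Lambda$ be the minimum of the laws of $W$ and $W-g$, restricted to $\{\|W\|_\beta\le1/200\}$. Its mass is at least $\pi_0/2$. Both $\Lambda$ and its translate by $g$ are dominated by $\Pi$ restricted to $B$.

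For each $W$ in this smaller ball and large $n$, we have $f(x)\in[-3\varepsilon/4,-\varepsilon/4]$ with $\theta$-probability $5\varepsilon/2$. In that case $f$ and $f+g$ have opposite Bayes labels at $x$, so their error probabilities sum to at least $1/2$. Define
$$
z(f,x)=2|f(x)|\,\mathbb 1(|f(x)|\le\varepsilon)\,\mathbb P_f(\hat g_n(x)\ne g_*(x)).
$$
Integrating $z(f,x)+z(f+g,x)$ over $\theta$ and $\Lambda$ gives $\mathbb E[z(f,x)\mathbb 1_B]\gtrsim\varepsilon^2$.

Thus $Z_n=\int_{S_n}z(f,x)\,dx$ satisfies $\mathbb E[Z_n\mathbb 1_B]\gtrsim\varepsilon^2|S_n|$. On $B$ we have $Z_n\le\mathcal E(\hat g_n)$, which proves the first claim. Since $\partial f/\partial y_d\ge1/20$ on $B$, we also have $Z_n\lesssim\varepsilon^2|S_n|$. The reverse Fatou lemma now proves the second claim. ∎

Put $q=2s-1$, so that $q<d$. For $a\in(0,1)^q$, let
$$
K_a=\{v\in\mathbb R^d:v_j\ge-a_j\text{ for all }j\le q\}.
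$$

**Lemma 2 (Invisible polynomials).** There are a closed box $\mathcal A\subset(0,1)^q$ of positive volume and polynomials $p_a$, $a\in\mathcal A$, with the following properties. Their degree is at most $s$, their coefficients are uniformly bounded, and $p_a(0)=1$. The average $M_a(\rho)$ of $p_a$ over $K_a\cap\{\|v\|=\rho\}$ satisfies
$$
|M_a(\rho)|\lesssim\rho^{-\nu'}\quad(\rho>0),\qquad
|M_a^{(j)}(\rho)|\lesssim\rho^{-\nu'-j}\quad(\rho\ge\rho_0).
$$
This holds for each $0<\nu'\le\nu$ and each $j$, uniformly in $a$, with a fixed $\rho_0$.

*Proof.* **(i) Gaussian averages.** For $S\subset[q]$, write $v^S=\prod_{j\in S}v_j$ and $T_S=\sum_{j\in S}a_j^2$. Put $\Phi(z)=\int_0^ze^{-y^2}dy$. Integrating one coordinate at a time shows that $u^d\int_{K_a}v^Se^{-u^2\|v\|^2}dv$ is a nonzero constant times
$$
u^{-|S|}e^{-T_Su^2}\prod_{j\in[q]\setminus S}\big(1+\vartheta\,\Phi(a_ju)\big),\qquad\vartheta=2/\sqrt\pi. \tag{3}
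$$

Form a matrix whose columns are indexed by the $S$ with $|S|\in\{s-1,s\}$. Its entries are the coefficients of $u^{-s},\dots,u^{N_s-1}$ in (3). It is square of size $\binom{2s}s$. Treating $\vartheta$ as a variable, its determinant $\Delta(a,\vartheta)$ is a polynomial with rational coefficients.

At $\vartheta=0$, the matrix splits by the parity of the power of $u$ into two square blocks, one for each value of $|S|$. Each block has entries $(-T_S)^l/l!$ for $0\le l<\binom{2s-1}{s}$. These are Vandermonde matrices up to row scaling. Choose a rational $a\in(0,1)^q$ at which the $T_S$ are distinct. Then $\Delta(a,\cdot)$ is a nonzero rational polynomial. Since $\pi$ is transcendental, $\Delta(a,2/\sqrt\pi)\ne0$, and this persists on a box $\mathcal A$ around $a$.

We can therefore solve for uniformly bounded coefficients $c_S(a)$ such that $p_a=1+\sum_{|S|\in\{s-1,s\}}c_S(a)v^S$ satisfies
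$$
u^d\int_{K_a}p_a(v)e^{-u^2\|v\|^2}dv=O(u^{N_s})\qquad(u\to0). \tag{4}
$$

**(ii) Spherical averages.** For small $b\ge0$, let
$$
J_S(b)=\int_{\mathbb S^{d-1}}\omega^S\prod_{j\le q}\mathbb 1(\omega_j\ge-b_j)\,d\omega .
$$
This function extends analytically around $b=0$. To see this, write each indicator as $\mathbb 1(\omega_j\ge0)+\mathbb 1(-b_j\le\omega_j<0)$ and expand the product. In a term where the second choice is made for $j\in T$, fix $\omega_T=w$ and integrate out the other coordinates. Their constraints are homogeneous and $|T|<d$. The result is thus a constant times $w^{S\cap T}$ times a power of $1-\|w\|^2$. Its integral over $\prod_{j\in T}[-b_j,0]$ is analytic in $b$.

With $c_\emptyset=1$, the function $I(\rho)=\sum_Sc_S\rho^{|S|}J_S(a/\rho)$ is therefore a series $\sum_{k\ge-s}\gamma_k\rho^{-k}$. It converges for large $\rho$, uniformly in $a$. The left side of (4) equals
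$$
\int_0^\infty I(w/u)\,e^{-w^2}w^{d-1}dw .
$$
Suppose the first nonzero $\gamma_k$ has $k<d$. By dominated convergence, this integral is asymptotic to $\frac12\gamma_k\Gamma(\frac{d-k}2)u^k$. Hence (4) forces $\gamma_k=0$ for all $k<\min\{N_s,d\}$.

Finally, $M_a(\rho)=I(\rho)/J_\emptyset(a/\rho)$ and $J_\emptyset(0)>0$. This gives the bounds for $\rho\ge\rho_0$. For smaller $\rho$, the function $M_a$ is bounded. ∎

### B.2 Main body of the proof

Choose $\beta'>\beta$ and $0<\nu'<\nu$, and set
$$
h=n^{-1/(2\beta'+d)},\qquad t=h^{(\beta'+\nu')/(s+\nu')} .
$$
Since $\beta'>s$, we have $t/h\to0$. Let $S_n=t\mathcal A\times[1/3,2/3]^{d-q}$, and let $x\in S_n$ have first $q$ coordinates $ta$. Within distance $1/4$ of $x$, the cube coincides with $x+tK_a$.

Take a smooth cutoff $\chi$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. With $r=\|y-x\|$, define
$$
g(y)=t^s\chi(r)\Big[p_a\Big(\frac{y-x}t\Big)-\big(1-\chi(r/h)\big)M_a(r/t)\Big].
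$$
Then $g(x)=t^s$ and $\mathcal M_xg=t^s\chi(r)\chi(r/h)M_a(r/t)$. Since $2\nu'<d$, Lemma 2 gives
$$
n\int(\mathcal M_xg)^2\lesssim n\,t^{2s+2\nu'}h^{d-2\nu'}=nh^{2\beta'+d}=1 .
$$

The first term of $g$ is a fixed cutoff times a polynomial with bounded coefficients, so its $H^\sigma$ norm is bounded. The second term is supported on $h/8\le r\le1/4$, and its derivatives of order $j$ are $O(t^{s+\nu'}r^{-\nu'-j})$. Split it smoothly into dyadic annuli. By (2), the piece at radius $\ell$ has norm
$$
O(t^{s+\nu'}\ell^{-\nu'-\beta'})=O\big((h/\ell)^{\beta'+\nu'}\big).
$$
These norms have a bounded sum.

Lemma 1 therefore applies, with $\varepsilon_n^2|S_n|\asymp t^{2s+q}=t^{4s-1}$. As $\beta'\downarrow\beta$ and $\nu'\uparrow\nu$, the exponent of $1/n$ in this quantity tends to $\kappa_s$. This proves both conclusions.

For the last sentence of the theorem, apply Lemma 1 with $S_n=[1/3,2/3]^d$ and $g=h^{\beta'}\chi(r/h)$. ∎

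## C Proof of Theorem 2

### C.1 Definitions of symbols

Put $F=(2\eta-1)\mu$, so that $\|F\|_\beta\le3L$. Let $t_j=\min\{x_j,1-x_j\}$. A query is *regular* if $t_j\ge\tau^q$ for all $j$, and $t_j<\tau$ for at most $q$ indices. The other queries have volume $O(\tau^q)$.

Let $E(z)=\int_{-\infty}^ze^{-y^2}dy$. For $a\in[0,1]^Q$ and $S\subset[Q]$, define
$$
\Psi_S(z;a)=\prod_{j\in S}e^{-a_j^2z^2}\prod_{j\notin S}E(a_jz).
$$
Let $V_M(a)$ be the span of the functions
$$
z^k\prod_{j\le Q}\varphi_j(a_jz),\qquad 0\le k<M,\quad \varphi_j\in\{E,\ e^{-z^2},\ 1\}.
$$
We write $f_k$ for the $k$-th Taylor coefficient of $f$ at $0$.

### C.2 Main body of the proof

The proof rests on the following stability statement, proved in Section C.3.

**Lemma 3.** Let $m\ge800^q$ and $C_0>0$. Uniformly over regular $x$ and polynomials $p$ of degree at most $\lfloor\beta\rfloor$,
$$
|p|\le C_0\ \text{ and }\ \|G_xp\|_\tau\le C_0\tau^{m/2}\quad\Longrightarrow\quad|p(0)|\lesssim\tau^q .
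$$

Let $p_*$ be the Taylor polynomial of $F(x+\cdot)$ of degree $\lfloor\beta\rfloor$. For $\tau^{-1}\le u\le\tau^{-2}$,
$$
|\mathbb E\hat G_x(u)-G_xp_*(u)|\lesssim u^{-\beta}\le\tau^\beta,\qquad
\operatorname{Var}\hat G_x(u)\lesssim u^d/n\le\tau^{2d}.
$$
By Markov's inequality, $\|\hat G_x-G_xp_*\|_\tau^2\le\tau^m$ except with probability $O(\tau^m\log(1/\tau))=O(\tau^q)$.

On this event, comparing $\hat p_x$ with $p_*$ in (1) gives
$$
|\hat p_x|\lesssim1,\qquad \|G_x(\hat p_x-p_*)\|_\tau\lesssim\tau^{m/2}.
$$
For regular $x$, Lemma 3 yields $|\hat p_x(0)-F(x)|\lesssim\tau^q$. A wrong label at $x$ then implies $|F(x)|\lesssim\tau^q$. The excess risk is the expected integral of $|F|$ over wrongly labelled queries, so it is $O(\tau^q)$.

For the last sentence of the theorem, $F$ is Lipschitz. Hence $\mathbb E|\hat G_x(1/\tau)-c_xF(x)|\lesssim\tau$, where $c_x=(G_x1)(1/\tau)$ is bounded away from zero. The same reasoning gives excess risk $O(\tau)$. ∎

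### C.3 Lemmas

We first prove two facts about $V_M(a)$, and then deduce Lemma 3.

**Lemma 4 (Uniform zero estimate).** Let $Q,M\ge1$ and $N=5\cdot9^QM$. For each $k$ there is a constant $C(k,Q,M)$ such that
$$
|f_k|\le C(k,Q,M)\max_{l\le N}|f_l|\qquad\text{for all }a\in[0,1]^Q,\ f\in V_M(a).
$$

*Proof.* Let $D=2M3^Q$, the number of spanning functions of $V_{2M}(a)$.

**(i) A finite bound.** Each $f_k$ is a linear form in the $D$ coefficients of $f\in V_{2M}(a)$, with entries in $\mathbb R[a]$. By Hilbert's basis theorem, finitely many of these forms, say $f_0,\dots,f_{N_0}$, generate the others over $\mathbb R[a]$. Put $\|f\|^2=\sum_{l\le N_0}f_l^2$. Then
$$
|f_k|\le C_k\|f\|\qquad(a\in[0,1]^Q,\ f\in V_{2M}(a)). \tag{5}
$$
In particular, $\|\cdot\|$ is a norm on $V_{2M}(a)$. It remains to prove $\|f\|\lesssim\max_{l\le N}|f_l|$ on $V_M(a)$. By continuity, it suffices to do so for a dense set of $a$.

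**(ii) Generic independence.** The functions $E$, $e^{-z^2}$ and $1$ are linearly independent over polynomials, as one sees by letting $z\to-\infty$ and then $z\to+\infty$.

Suppose that the $D$ spanning functions were dependent for every $a$. Their matrix of Taylor coefficients would have rank below $D$ over $\mathbb R(a)$. This would give a nontrivial relation among the products $\prod_j\varphi_j(a_jz)$, with coefficients polynomial in $(z,a)$. Fix $z>0$ at which it stays nontrivial, and apply the one-variable independence to $a_1,\dots,a_Q$ in turn. This gives a contradiction.

Some minor is therefore a nonzero polynomial in $a$, and $\dim V_{2M}(a)=D$ on a dense set. We restrict to this set.

**(iii) The Wronskian.** To evaluate the Wronskian of the spanning functions at $z_0$, replace every $E(a_jz)$ by $E(a_jz)-E(a_jz_0)$. This is a unitriangular change of basis. Now consider the $l$-th derivative at $z_0$ of a function carrying the factor $z^k$. It is a polynomial in $z_0$ of degree at most $k+l$, times $\prod_{j:\varphi_j\ne1}e^{-a_j^2z_0^2}$. Since $2MD+D^2/2\le D^2$, the Wronskian of any basis has the form
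$$
e^{-Tz^2}\times(\text{a polynomial of degree at most }D^2),\qquad0\le T\le QD. \tag{6}
$$

**(iv) Passing to the limit.** Suppose the claim fails. Then there are $f^{(i)}\in V_M(a^{(i)})$ with $\|f^{(i)}\|=1$ and $\max_{l\le N}|f^{(i)}_l|\to0$. Choose orthonormal bases of the spaces $V_{2M}(a^{(i)})$. By (5), along a subsequence these converge coefficientwise to $D$ independent formal power series. Let $V_*$ be their span. We may also assume that $f^{(i)}$ converges to some $f_*\ne0$, which vanishes to order greater than $N$.

Let $o_1<\dots<o_D$ be the orders of vanishing that occur in $V_*$. The Wronskian of $V_*$ is nonzero and has order $\sum_l(o_l-l+1)$, a sum of nonnegative terms. The form (6) survives the limit, so this sum is at most $D^2$.

For $k<M$, the functions $z^kf^{(i)}$ lie in $V_{2M}(a^{(i)})$ and have bounded norms. Thus $z^kf_*\in V_*$, and at least $M$ of the $o_l$ exceed $N$. It follows that $M(N-D)\le D^2$, that is,
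$$
N\le(2\cdot3^Q+4\cdot9^Q)M<5\cdot9^QM .
$$
This is a contradiction. ∎

**Lemma 5 (Removing faces).** Let $f=\sum_{S\subset[Q]}P_S(z)\Psi_S(z;a)$, with $\deg P_S<M$ and $a\in(0,1]^Q$. With $N$ as in Lemma 4, there is $C=C(Q,M)$ such that
$$
|P_\emptyset|\le C\,(\min_ja_j)^{-C}\max_{l\le N}|f_l| .
$$

*Proof.* We use three standard facts (Bochnak et al., 1998):

- a finite supremum over a semialgebraic family is a semialgebraic function of the parameter;
- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a semialgebraic function of one variable has a convergent Puiseux expansion at $0+$.

Let $K(\delta)$ be the supremum of $|P_\emptyset|$ subject to $a\in[\delta,1]^Q$ and $\max_{l\le N}|f_l|\le1$. If $K(\delta)$ is finite for every $\delta>0$, these facts give $K(\delta)\le C\delta^{-C}$. The lemma then follows by homogeneity.

Suppose instead that $K(\delta)=\infty$. We can select a semialgebraic curve $(a(\zeta),P(\zeta))$ with
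$$
a(\zeta)\in[\delta,1]^Q,\qquad|P_\emptyset(\zeta)|=1,\qquad\max_{l\le N}|f_l|\to0\quad(\zeta\downarrow0).
$$
Replace $\zeta$ by a power of itself. The bounded functions $a$ and $P_\emptyset$ are then analytic at $\zeta=0$, and the other $P_S$ are meromorphic.

By Lemma 4, every $f_k$ tends to zero along the curve. So the coefficient of $\zeta^0$ in the Laurent expansion of $f$ vanishes identically in $z$. This coefficient equals $P_\emptyset(z;0)\prod_jE(a_j(0)z)$ plus finitely many terms arising from $S\ne\emptyset$. Each of the latter is $O(z^Ce^{-\delta^2z^2})$ as $z\to+\infty$. Hence the polynomial $P_\emptyset(\cdot;0)$ is zero, which contradicts $|P_\emptyset|=1$. ∎

**Proof of Lemma 3.** Suppose the lemma fails. Then there is a sequence $\tau\to0$, with admissible $x$ and $p$, along which $|p(0)|\ge\tau^q$. For a quantity $c$ that varies along this sequence, write
$$
v(c)=\liminf\frac{\log|c|}{\log\tau},\qquad v(0)=\infty .
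$$
We will prove that $v(p(0))>q$, which is a contradiction.

By reflection, assume $t_j=x_j$. Pass to a subsequence on which $t_j=\tau^{\xi_j+o(1)}$, with $\xi_j\in[0,q]$. Choose $b_0\in(1,2)$ different from every $\xi_j$, and call $j$ *active* if $\xi_j>b_0$. At most $q$ indices are active. Let $b_1<\dots<b_R$ be their distinct exponents. Let $J_1,\dots,J_R$ be the corresponding groups of indices, of sizes $q_1,\dots,q_R$.

**(i) The initial profile.** Put $u_0=\tau^{-b_0}$. For $u\in[u_0,2u_0]$, dropping all faces except the active ones changes $G_xp(u)$ by less than any power of $\tau$.

The integrals $I_k=u\int_{-t}^\infty y^ke^{-u^2y^2}dy$ satisfy $I_0=E(tu)$ and, for $k\ge1$,
$$
I_k=\frac{(-t)^{k-1}}{2u}e^{-t^2u^2}+\frac{k-1}{2u^2}I_{k-2},
$$
where the last term is absent for $k=1$. The resulting profile is therefore
$$
G^{(0)}(u)=\sum_{S\subset J_1\cup\dots\cup J_R}P_S(1/u)\,\Psi_S(u;t).
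$$
The polynomials $P_S$ have bounded degrees and coefficients, and $P_\emptyset(0)$ is a fixed positive multiple of $p(0)$.

Define $G^{(l)}$ by keeping only the $S$ disjoint from $J_1\cup\dots\cup J_l$, and deleting the factors $E(t_ju)$ for $j$ in these groups. Thus $G^{(R)}=P_\emptyset(1/u)$.

Call a Laurent series $\sum_kc_ku^k$ *$\lambda$-small at $b$* if $v(c_k)\ge\lambda+kb$ for every $k$.

We claim that $G^{(0)}$ is $(m/2)$-small at $b_0$. Let $t_*$ be the largest active $t_j$. Cauchy's estimate on $|u|=1/t_*$ gives $|c_k|\lesssim t_*^k$, uniformly in $k\ge0$. Since $t_*u_0=\tau^{b_1-b_0+o(1)}$, there is a fixed $k_0$ with
$$
\sum_{k>k_0}|c_k|(2u_0)^k=O(\tau^m).
$$
The remaining terms form a Laurent polynomial in $u/u_0$ of bounded degree, whose $L^2[1,2]$ norm is $O(\tau^{m/2})$. Equivalence of norms in finite dimension proves the claim.

If $R=0$, then $G^{(0)}$ is already a Laurent polynomial. The last argument gives $v(p(0))\ge m/2>q$, and we are done. From now on, let $R\ge1$.

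**(ii) The accuracy levels.** Put $q_0=0$ and $\gamma_R=1$. For $l\in[R]$, put $g_l=b_l-b_{l-1}$ and $\gamma_{l-1}=\min\{1,g_l\}$. Define
$$
\Gamma_l=\max_{l\le l'\le R}9^{-(q_l+\dots+q_{l'})}\gamma_{l'},\qquad
\lambda_0=\frac m2,\qquad
\lambda_l=\frac{\lambda_{l-1}}{1+20g_l/\Gamma_l}.
$$
We have $\Gamma_{l-1}=9^{-q_{l-1}}\max\{\gamma_{l-1},\Gamma_l\}$ and $g_l\le2^{g_l}\gamma_{l-1}$. Hence
$$
1+\frac{20g_l}{\Gamma_l}\le21\cdot2^{g_l}\,9^{q_{l-1}}\,\frac{\Gamma_{l-1}}{\Gamma_l}.
$$
The product over $l$ telescopes. Using $\Gamma_0\le1$, $\Gamma_R=9^{-q_R}$ and $b_R\le q$, it is at most $(21\cdot2\cdot9)^q=378^q$. Therefore
$$
\lambda_R\ge\tfrac12(800/378)^q>q. \tag{7}
$$
In particular, every $\lambda_l$ is at least $1$.

We now show by induction that $G^{(l)}$ is $\lambda_l$-small at $b_l$. Assume this for $l-1$.

**(iii) Truncation.** Let $\bar t=\max_{j\in J_l}t_j$, $z=\bar tu$ and $a_j=t_j/\bar t$. For any $l'\ge l$, write
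$$
G^{(l-1)}=\sum_{S\subset J_l\cup\dots\cup J_{l'}}A_S(z)\Psi_S(z;a),
$$
where the factors from later groups are absorbed into the Laurent series $A_S$.

The coefficient of $z^k$ in $A_S$ has $v\ge|k|\gamma_{l'}$. For $k<0$, it carries at least $|k|$ factors of $\bar t$, and $b_l\ge1$. For $k>0$, it carries at least $k$ factors $a_j$ from later groups, and it vanishes if there are none.

Truncate each $A_S$ to the powers with $|k|<M$, and call the result $G^\flat$. Then:

- every $z$-coefficient of $G^{(l-1)}-G^\flat$ has $v\ge M\gamma_{l'}$;
- $z^MG^\flat\in V_{2M}(a)$, with $Q=q_l+\dots+q_{l'}$.

**(iv) Moving from $b_{l-1}$ to $b_l$.** Take $l'$ attaining $\Gamma_l$, and let $M=\lceil\lambda_l/\gamma_{l'}\rceil\le2\lambda_l/\gamma_{l'}$. For $V_{2M}(a)$, the index in Lemma 4 is $N=10\cdot9^QM$. Thus
$$
Ng_l\le20\lambda_lg_l/\Gamma_l=\lambda_{l-1}-\lambda_l .
$$
By the induction hypothesis, the coefficient of $z^k$ in $G^{(l-1)}$ has $v\ge\lambda_{l-1}-kg_l$. This is at least $\lambda_l$ for $k\le N$.

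By (iii), the Taylor coefficients of $z^MG^\flat$ up to order $N$ have $v\ge\lambda_l$. Lemma 4 extends this to all of its coefficients. Using (iii) again, $G^{(l-1)}$ is $\lambda_l$-small at $b_l$.

**(v) Removing $J_l$.** Apply (iii) once more, now with $l'=l$ and any $M$ such that $M\gamma_l\ge\lambda_l$. In this decomposition, $A_\emptyset=G^{(l)}$. By (iv), all coefficients of $z^MG^\flat$ have $v\ge\lambda_l$.

Since $\min_{j\in J_l}a_j=\tau^{o(1)}$, Lemma 5 gives $v\ge\lambda_l$ for the coefficients of $A_\emptyset$ with $|k|<M$. The other coefficients satisfy this by (iii). Thus $G^{(l)}$ is $\lambda_l$-small at $b_l$, which completes the induction.

The constant term of $G^{(R)}$ is a fixed positive multiple of $p(0)$. By (7), $v(p(0))\ge\lambda_R>q$, which is the required contradiction. ∎
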